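\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathbf{BV}}
\newcommand{\Linf}{\mathbf{L}^\infty}
\newcommand{\Lone}{\mathbf{L}^1}
\newcommand{\Um}{\mathcal{U}_{max}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ub}{\overline u}
\newcommand{\tg}{\widetilde\gamma}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{On optimal inflow controls for concave conservation laws\\
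at a 1-1 junction: non-monotone data and different fluxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve a min-max problem posed by Ancona, Cesaroni, Coclite and Garavello for
conservation laws on a 1-1 network: among the inflow controls that maximize the
total flux through the node, minimize the variation of the flux, including its
jumps at the initial and final times. They proved that the entropy solution is
optimal when the two arcs have the same flux and the initial datum is monotone.
We allow two different uniformly concave $C^2$ fluxes and any bounded datum with
one-sided limits at the node. We compute the infimum, describe all optimal
controls, and give a necessary and sufficient condition for their existence.
Every optimal control is monotone in time. As a consequence we determine exactly
when the entropy solution, or the solution associated with an interface
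connection, is optimal. Explicit examples show that the infimum need not be
attained and, contrary to a conjecture of the same authors, that optimal
controls need not be piecewise constant or produce a shock tangent to the
junction.

\medskip
\noindent\textbf{MSC 2020:} 35L65, 35F21, 49J20, 90B20.
\end{abstract}

\section{Introduction}

This note concerns the control of scalar conservation laws on two arcs,
$I_1\doteq(-\infty,0)$ and $I_2\doteq(0,+\infty)$, joined at $x=0$. The
densities $u_1,u_2$ solve
\begin{equation}\label{eq:cl}
\begin{cases}
\partial_t u_i+\partial_x f_i(u_i)=0,\qquad & x\in I_i,\ 0<t<T,\\
u_i(0,x)=\ub(x), & x\in I_i,
\end{cases}
\qquad i=1,2,
\end{equation}
with uniformly concave fluxes $f_1,f_2$ of class $C^2$. No mass is stored at the
junction, so the traces of the two fluxes have a common value:
\begin{equation}\label{eq:node}
f_1(u_1(t,0))=f_2(u_2(t,0))=\gamma(t)\qquad\text{for a.e. }t\in(0,T).
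\end{equation}
These conditions do not determine $\gamma$. Ancona, Cesaroni, Coclite and
Garavello~\cite{accg18} proposed to treat it as an \emph{inflow control}. One
first solves
\begin{equation}\label{eq:max}
\sup_{\gamma\in\mathcal U}\int_0^T\gamma(t)\,dt
\end{equation}
over the set $\mathcal U$ of admissible controls, and then
\begin{equation}\label{eq:minmax}
\inf_{\gamma\in\Um}\F(\gamma).
\end{equation}
Here $\Um$ is the set of maximizers of~\eqref{eq:max} with bounded variation.
The cost $\F$, introduced in~\cite{accg25} and recalled in~\eqref{eq:F}, is the
total variation of $\gamma$ plus the jumps of the flux on both sides of the node
at the times $0$ and $T$. In traffic terms, one lets through as many vehicles as
possible, and does so as steadily as possible.

Total variation costs were used in~\cite{cg} to measure stop-and-go waves.
Existence results for optimal controls at general junctions are proved
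in~\cite{accg18}. For other costs on a 1-1 junction, Cardaliaguet and
Souganidis~\cite{cs} obtain optimality conditions and bang-bang controls by
Hamilton--Jacobi methods. The closest work to this one, and to our knowledge the
only one on the structure of the solutions of~\eqref{eq:minmax},
is~\cite{accg25}; we refer throughout to its arXiv version. It treats $f_1=f_2$
and shows that the flux $\tg$ of the entropy solution on the line always
solves~\eqref{eq:max}. Its main result, \cite[Theorem~2.3]{accg25}, is that
$\tg$ also solves~\eqref{eq:minmax} if $\ub$ is monotone. On the basis of two
examples, its authors conjecture that, whenever $\tg$ is not monotone, an
optimal control
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item is the flux of a non-entropic solution,
\item is piecewise constant,
\item produces a shock that leaves the junction tangentially.
\end{enumerate}
They also raise the case $f_1\ne f_2$, and the question of when an interface
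connection $(A,B)$ is optimal.

Our aim is to solve~\eqref{eq:minmax} for possibly different fluxes and for
every $\ub\in\Linf(\R)$ with one-sided limits at $x=0$. These limits are needed
to define $\F$. The answer is expressed through the cumulative flux
$H(t)=\int_0^t\tg$, which is given by an explicit formula. The main quantities
are the initial and final slopes $m$ and $M$ of its convex envelope on $[0,T]$.
\begin{itemize}[leftmargin=14pt]
\item Theorem~\ref{th:main} gives the value of~\eqref{eq:minmax}, all its
solutions, and an exact criterion for their existence. Optimal controls are
always monotone.
\item Theorem~\ref{th:entropy} replaces the sufficient condition
of~\cite{accg25} by a necessary and sufficient one. For $f_1=f_2$ it reads:
\emph{$\tg$ is optimal if and only if either $\tg$ is non-decreasing, or $\tg$
is non-increasing and $\ub(0^-)\le\ub(0^+)$.}
\item Theorem~\ref{th:conn} identifies the optimal interface connections.
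\end{itemize}
In particular (I) is true. We show by examples that (II) and (III) are false. We
also exhibit $\BV$ data, with $f_1=f_2$, for which~\eqref{eq:minmax} has no
solution, because $\F$ is not lower semicontinuous in $\Lone$. The general
existence statement \cite[Theorem~2.2]{accg25} must therefore be replaced by the
criterion of Theorem~\ref{th:main}.

We work with the primitive of $\gamma$, for which admissibility becomes an
obstacle condition. This reduction rests on known ideas: explicit formulas for
boundary value problems~\cite{lf}, the variational theory of traffic
flow~\cite{dag}, and in particular the compatibility conditions of Claudel and
Bayen~\cite{cb1,cb2}. Formula~\eqref{eq:Gl} below is the value at the node of
the representation formula for flux-limited solutions~\cite{im,cs}. The use of
convex envelopes under an obstacle is familiar from the taut string
method~\cite{dk}. What is new is the solution of~\eqref{eq:minmax}. It requires
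the exact traces at the single time $T$, a sharp lower bound for $\F$, and the
analysis of the equality case.

Section~\ref{sec:prelim} contains the setting and the statements.
Section~\ref{sec:max} describes the set $\Um$. The examples are in
Section~\ref{sec:ex}, and the main theorems are proved in
Section~\ref{sec:proof}. Appendix~\ref{sec:app} proves the facts that we need on
solutions with prescribed boundary flux.

\section{Preliminaries and main results}\label{sec:prelim}

Throughout the note $T>0$ is fixed, and we assume that for some $\kappa>0$
\begin{equation}\label{eq:hyp}
f_i\in C^2(\R),\quad f_i''\le-\kappa\quad(i=1,2),\qquad
\ub\in\Linf(\R),\qquad \ub(0^-)\text{ and }\ub(0^+)\text{ exist}.
\end{equation}
One-sided limits, monotonicity and total variation are meant in the essential
sense. Let $\theta_i$ be the maximum point of $f_i$, and set
\begin{gather*}
c_i\doteq f_i(\theta_i),\qquad c\doteq\min\{c_1,c_2\},\\
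a_1\doteq f_1(\ub(0^-)),\quad a_2\doteq f_2(\ub(0^+)),\quad
a_-\doteq\min\{a_1,a_2\},\quad a_+\doteq\max\{a_1,a_2\}.
\end{gather*}
The demand and the supply are $D(u)\doteq f_1(\min\{u,\theta_1\})$ and
$S(u)\doteq f_2(\max\{u,\theta_2\})$. The Godunov flux of the initial jump at
the node is
\[
\sigma\doteq\min\{D(\ub(0^-)),\,S(\ub(0^+))\}.
\]
Since $D(\ub(0^-))\in\{a_1,c_1\}$ and $S(\ub(0^+))\in\{a_2,c_2\}$, we have
\begin{equation}\label{eq:sigma}
a_-\le\sigma\le c,\qquad\text{and}\qquad \sigma>a_+\ \Longrightarrow\ \sigma=c.
\end{equation}

We shall use the following standard facts, see~\cite[Chapters~2 and~3]{cansin}.
\begin{itemize}
\item[(S)] Let $\Phi(z)=\min_{b\in K}\phi(b,z)$, where $K$ is compact and
$\phi$, $D_z\phi$, $D^2_z\phi$ are continuous. Then $\Phi$ is locally
semiconcave. Each one-sided directional derivative of $\Phi$ is the minimum, over
the minimizers $b$, of the corresponding derivative of $\phi(b,\cdot)$. A locally
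semiconcave function of one variable has one-sided derivatives
$\Phi'(t^-)\ge\Phi'(t^+)$, and they are the one-sided limits of $\Phi'$.
\end{itemize}

\subsection{Admissible controls}

\begin{definition}\label{def:sol}
An entropy solution on $I_i$ is a bounded weak solution
$u_i\in C([0,T];\Lone_{loc}(I_i))$ of~\eqref{eq:cl} with the following property.
For every $t\in(0,T]$, the function $u_i(t,\cdot)$ belongs to $\BV_{loc}(I_i)$,
satisfies the Lax condition $u_i(t,x^-)\le u_i(t,x^+)$ on $I_i$, and has a limit
$u_i(t,0)$ at the junction.

A function $\gamma\in\Linf(0,T)$ belongs to the set $\mathcal U$ of admissible
controls if there are entropy solutions $u_1,u_2$ satisfying~\eqref{eq:node}.
\end{definition}

The solutions $u_1,u_2$ are uniquely determined by $\gamma$
(Theorem~\ref{th:half}). We always write
$\Gamma(t)\doteq\int_0^t\gamma(s)\,ds$.

\begin{remark}
In \cite[Definitions~2.1 and~2.2]{accg25} the $u_i$ must also satisfy the
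Bardos--Le Roux--N\'ed\'elec boundary conditions for some data $k_1\ge\theta_1$,
$k_2\le\theta_2$. This gives the same set $\mathcal U$. Indeed, define $k_i$ by
$f_i(k_i)=\gamma$. Then at a.e.\ time either $u_i(t,0)=k_i(t)$, or $u_i(t,0)$
has the same flux as $k_i(t)$ and its characteristic speed points out of $I_i$.
In both cases those conditions hold.
\end{remark}

Let $N_0(y)\doteq-\int_0^y\ub(x)\,dx$ and
$R_i(v)\doteq\max_{u\in\R}\{f_i(u)-vu\}$. For $t>0$ define
\begin{equation}\label{eq:G}
G_i(t)\doteq\min_{y\in\overline{I_i}}\big\{N_0(y)+tR_i(-y/t)\big\},
\qquad G\doteq\min\{G_1,G_2\},
\end{equation}
and put $G_i(0)\doteq0$. Thus $G_1(t)$ is the largest mass that the incoming arc
can deliver by time $t$, and $G_2(t)$ is the largest mass that the outgoing arc
can receive. For $\ell\le c$ set
\begin{equation}\label{eq:Gl}
\Gamma_\ell(t)\doteq\min_{0\le s\le t}\big\{G(s)+\ell(t-s)\big\},\qquad
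\gamma_\ell\doteq\Gamma_\ell',\qquad H\doteq\Gamma_c,\qquad\tg\doteq H'.
\end{equation}
We show in Proposition~\ref{pr:max} that $\gamma_\ell$ is admissible and that
the corresponding solution satisfies
\begin{equation}\label{eq:germ}
\gamma_\ell(t)=\min\big\{\ell,\ D(u_1(t,0)),\ S(u_2(t,0))\big\}
\qquad\text{for a.e. }t.
\end{equation}
This is the junction condition with flux limiter $\ell$. Equivalently, it is the
condition of the \emph{interface connection} $(A,B)$ with $A\ge\theta_1$,
$B\le\theta_2$, $f_1(A)=f_2(B)=\ell$; see~\cite{amv,akr,im}. We call the
solution with $\ell=c$ the entropy solution on the network. If $f_1=f_2$, then
$G'\le c$ by Lemma~\ref{le:G}, so $H=G$. By the Hopf--Lax formula, $\tg$ is then
the flux at $x=0$ of the usual entropy solution on the line.

\subsection{The min-max problem}

Let $\Um$ be the set of $\gamma\in\mathcal U\cap\BV(0,T)$ that attain the
supremum in~\eqref{eq:max}. As in \cite[(2.13)]{accg25}, the cost of
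$\gamma\in\Um$ is
\begin{equation}\label{eq:F}
\F(\gamma)\doteq\tv_{(0,T)}\gamma+\sum_{i=1}^2\big|a_i-\gamma(0^+)\big|
+\sum_{i=1}^2\big|f_i(u_i(T,0))-\gamma(T^-)\big|.
\end{equation}
A control is \emph{optimal} if it belongs to $\Um$ and attains the infimum
in~\eqref{eq:minmax}.

The solution of the problem involves the following numbers, which depend only on
$f_1,f_2,\ub$ and $T$. The first three are slopes of $H$:
\begin{equation}\label{eq:mM}
m\doteq\inf_{0<t\le T}\frac{H(t)}{t},\qquad
M\doteq\sup_{0\le t<T}\frac{H(T)-H(t)}{T-t},\qquad h\doteq H'(T^-).
\end{equation}
For the initial time, with $\med$ denoting the median of three numbers, we set
\[
\mu\doteq\med\{a_1,a_2,m\},\qquad
\Delta(p)\doteq\max\{a_+,p\}-\min\{a_-,p\}.
\]
For the final time we set
\[
\mathcal A\doteq\{i:\ G_i(T)=H(T)\},\qquad
n\doteq\max\{1,\#\mathcal A\}\in\{1,2\},\qquad
E\doteq\sum_{i\in\mathcal A}\big(h-G_i'(T^+)\big).
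\]
One always has $m\le M\le c$.

\subsection{Main results}

\begin{theorem}\label{th:main}
Assume~\eqref{eq:hyp}. If $m=c$, then $\Um$ consists of the single control
$\gamma\equiv c$. If $m<c$, the following hold.
\begin{enumerate}[label=\upshape(\alph*)]
\item The value of the min-max problem is
\[
\inf_{\gamma\in\Um}\F(\gamma)=V\doteq\Delta(m)+2M-m-h+E.
\]
There is a minimizing sequence of step functions with at most three jumps.
\item A control $\gamma\in\Um$ is optimal if and only if
\begin{equation}\label{eq:opt}
\gamma\text{ is monotone},\qquad\gamma(0^+)=\mu,\qquad\gamma(T^-)\le M,
\qquad(n-1)\big(\gamma(T^-)-h\big)=0.
\end{equation}
\item An optimal control exists if and only if one of the following mutually
exclusive conditions holds:
\begin{itemize}[leftmargin=30pt]
\item[\upshape(C1)] $a_-\le m<M$ and $(n-1)(M-h)=0$;
\item[\upshape(C2)] $a_-\le m=M\le a_+$ and $(n-1)(M-h)=0$;
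\item[\upshape(C3)] $h<m=M<a_-$ and $H(t)>mt$ for all $t\in(0,T)$.
\end{itemize}
Under {\upshape(C1)} the optimal controls are non-decreasing, and one of them is
the derivative of $\max\{\mu t,\,H(T)-M(T-t)\}$. Under {\upshape(C2)} the only
optimal control is $\gamma\equiv m$. Under {\upshape(C3)} the optimal controls
are non-increasing and non-constant.
\end{enumerate}
\end{theorem}

The set $\Um$ in (b) is given explicitly in~\eqref{eq:Umax}.

\begin{theorem}\label{th:entropy}
Assume~\eqref{eq:hyp}. The control $\tg$ is optimal if and only if either it is
non-decreasing on $(0,T)$, or it is non-increasing on $(0,T)$ and $\sigma=a_-$.
When $f_1=f_2$, the condition $\sigma=a_-$ is equivalent to
$\ub(0^-)\le\ub(0^+)$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~2.3]{accg25}. Let $f_1=f_2$ and write $R=R_1=R_2$.
If $\ub$ is non-increasing, then $N_0(y)+tR(-y/t)$ is jointly convex in $(t,y)$,
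so its minimum $H(t)$ over $y\in\R$ is convex. If $\ub$ is non-decreasing, then
$\ub(0^-)\le\ub(0^+)$, and $H(t)=\min_{v\in\R}\{N_0(-tv)+tR(v)\}$ is concave as
a minimum of concave functions.
\end{remark}

\begin{theorem}\label{th:conn}
Assume~\eqref{eq:hyp} and let $\ell\le c$. The control $\gamma_\ell$
solves~\eqref{eq:max} if and only if $\ell\ge M$. Suppose moreover that $m<c$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Under {\upshape(C1)} or {\upshape(C2)}, an optimal $\gamma_\ell$ must
coincide with $\gamma_M$ on $(0,T)$. The control $\gamma_M$ is optimal if and
only if $H$ is convex on $[0,t_*]$, where $t_*$ is the first $t\in[0,T]$ with
$H(t)=H(T)-M(T-t)$.
\item Under {\upshape(C3)}, the control $\gamma_\ell$ is optimal if and only if
it is non-increasing on $(0,T)$ and $\min\{\sigma,\ell\}=a_-$.
\end{enumerate}
\end{theorem}

\section{The controls that maximize the flow}\label{sec:max}

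In this section we describe $\Um$ and express $\F$ in terms of $\gamma$ alone.
We first record the regularity of the functions in~\eqref{eq:G}
and~\eqref{eq:Gl}. The function $R_i$ is $C^2$, convex and superlinear, with
$R_i(0)=c_i$. If $v=f_i'(w)$, then
\begin{equation}\label{eq:R}
R_i'(v)=-w,\qquad R_i(v)-vR_i'(v)=f_i(w).
\end{equation}
Replacing $u(t,x)$ by $-u(t,-x)$ and $f(u)$ by $f(-u)$ exchanges the two arcs,
and preserves concavity, the Lax condition and the values of the flux. So
statements about a single arc need only be proved for $I_2$.

\begin{lemma}\label{le:G}
\begin{enumerate}[label=\upshape(\roman*)]
\item $G_i$ is Lipschitz on $[0,+\infty)$ and locally semiconcave on
$(0,+\infty)$. Moreover $G_i'\le c_i$, $G_1'(0^+)=D(\ub(0^-))$ and
$G_2'(0^+)=S(\ub(0^+))$.
\item $\Gamma_\ell$ is the largest Lipschitz function on $[0,T]$ that lies below
$G$ and has derivative at most $\ell$. It vanishes at $0$ and is locally
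semiconcave on $(0,+\infty)$. Moreover $\gamma_\ell=\ell$ on the open set
$\{\Gamma_\ell<G\}$, and $\gamma_\ell(0^+)=\min\{\sigma,\ell\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y\ge0$ be a minimizer for $G_2(t)$, and define $w\ge\theta_2$ by
$f_2'(w)=-y/t$. By~\eqref{eq:R}, the derivatives of $tR_2(-y/t)$ in $t$ and in
$y$ are $f_2(w)$ and $w$. If $y>0$, minimality forces $w$ to lie between the
essential infimum and supremum of $\ub$ on every neighbourhood of $y$. If $y=0$,
then $w=\theta_2$ and minimality gives $\ub(0^+)\le\theta_2$. Hence $w$ is
bounded uniformly in $t$, so that $y=O(t)$ and $G_2(t)=O(t)$. It also follows
that $w\to\max\{\ub(0^+),\theta_2\}$ as $t\to0$. By (S), $G_2$ is locally
semiconcave and $G_2'(t)=f_2(w)$ at points of differentiability. This proves
(i).

(ii) The function $\Gamma_\ell(t)-\ell t$ is the running minimum of
$G(s)-\ell s$. So it is Lipschitz, it is the largest non-increasing function
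below $G(s)-\ell s$, and it is locally constant where the two differ. For
$t\ge\delta>0$, $\Gamma_\ell(t)$ is the minimum of
$\Gamma_\ell(\delta)+\ell(t-\delta)$ and of the functions
\[
G\big(\delta+\lambda(t-\delta)\big)+\ell(1-\lambda)(t-\delta),
\qquad\lambda\in[0,1].
\]
These are uniformly semiconcave on bounded subintervals of $[\delta,+\infty)$,
hence so is $\Gamma_\ell$.

By (i) we have $G'(0^+)=\sigma$. If $\sigma<\ell$, then $\Gamma_\ell=G$ near
$0$. If $\sigma\ge\ell$, we use that $\gamma_\ell\in\{G',\ell\}$ and
$\gamma_\ell\le\ell$ a.e. In both cases
$\gamma_\ell(0^+)=\min\{\sigma,\ell\}$.
\end{proof}

From now on, for a control $\gamma$ of bounded variation, we write
\[
\alpha\doteq\gamma(0^+),\qquad\beta\doteq\gamma(T^-),\qquad
\tv\gamma\doteq\tv_{(0,T)}\gamma.
\]
We also set $\varphi(z)\doteq|z-a_1|+|z-a_2|$.

\begin{proposition}\label{pr:max}
For every $\ell\le c$ the control $\gamma_\ell$ is admissible and
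satisfies~\eqref{eq:germ}. The value of~\eqref{eq:max} is $H(T)$, and
\begin{equation}\label{eq:Umax}
\Um=\big\{\gamma\in\BV(0,T):\ \gamma\le c,\quad\Gamma\le H\text{ on }[0,T],
\quad\Gamma(T)=H(T)\big\}.
\end{equation}
Every $\gamma\in\Um$ satisfies $\alpha\le\sigma$, $\beta\ge h$, and
\begin{equation}\label{eq:Fred}
\F(\gamma)=\varphi(\alpha)+\tv\gamma+n(\beta-h)+E.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{le:G}, $\gamma_\ell$ has a left limit at every positive time, so
it is admissible by Theorem~\ref{th:half}(b). The inequality $\le$
in~\eqref{eq:germ} holds because $f_1\le D$ and $f_2\le S$. If
$\Gamma_\ell(t)<G(t)$, then $\gamma_\ell(t)=\ell$. If $\Gamma_\ell(t)=G_1(t)$,
then $u_1(t,0)\le\theta_1$ by Theorem~\ref{th:half}(b), so
$D(u_1(t,0))=f_1(u_1(t,0))$. The case $\Gamma_\ell(t)=G_2(t)$ is symmetric. This
proves~\eqref{eq:germ}.

By Theorem~\ref{th:half}(a), every $\gamma\in\mathcal U$ satisfies $\gamma\le c$
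and $\Gamma\le G$. Hence $\Gamma\le H$ by Lemma~\ref{le:G}(ii). Since
$\tg\in\mathcal U$, the value of~\eqref{eq:max} is $H(T)$. Conversely, every
$\gamma$ in the right-hand side of~\eqref{eq:Umax} is admissible by
Theorem~\ref{th:half}(b). This proves~\eqref{eq:Umax}.

Let $\gamma\in\Um$. Since $\Gamma\le H$ with equality at $0$ and at $T$, we have
$\alpha\le H'(0^+)=\sigma$ and $\beta\ge h$. We now apply the trace
formula~\eqref{eq:trace} at time $T$. If $i\notin\mathcal A$, then
$f_i(u_i(T,0))=\beta$. If $i\in\mathcal A$, then $f_i(u_i(T,0))=G_i'(T^+)$.
Moreover, in this case $H\le G_i$ with equality at $T$, so
\[
\beta\ge h\ge G_i'(T^-)\ge G_i'(T^+).
\]
The last sum in~\eqref{eq:F} is therefore $\#\mathcal A\cdot(\beta-h)+E$, which
gives~\eqref{eq:Fred} when $\mathcal A\neq\emptyset$. If $\mathcal A=\emptyset$,
then $H(T)<G(T)$, so $h=c$. Then $\beta=h$ and~\eqref{eq:Fred} holds again.
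\end{proof}

\section{Counterexamples for the min-max problem}\label{sec:ex}

Before proving the main theorems, we apply them to one family of data. Let
$f_1=f_2=f$ with $f(u)=u(1-u)$, so that $c=1/4$ and $R_i(v)=(1-v)^2/4$. For
$b\in\{0,1/4\}$ take
\begin{equation}\label{eq:datum}
\ub(x)=\begin{cases}
1/2, & x<-1,\\
(1+x)/4,\quad & -1<x<0,\\
b, & x>0.
\end{cases}
\end{equation}
The minimum defining $G_2$ is attained at $y=0$, so $G_2(t)=t/4$. With $z=-y$,
the expression to be minimized for $G_1$ is
\[
\frac t4-\frac z4+\Big(\frac1{4t}-\frac18\Big)z^2\quad\text{for }0\le z\le1,
\qquad\quad\frac t4-\frac38+\frac{z^2}{4t}\quad\text{for }z\ge1.
\]
The minimizer is $z=t/(2-t)$ for $t\le1$, and $z=1$ for $t\ge1$. Hence
$H=G_1<G_2$ for $t>0$, and
\[
\frac{H(t)}t=\begin{cases}
\dfrac14-\dfrac1{8(2-t)}, & t\le1,\\[8pt]
\dfrac14-\dfrac3{8t}+\dfrac1{4t^2},\ & t\ge1,
\end{cases}
\qquad\quad
\tg(t)=\begin{cases}
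\dfrac14-\dfrac1{4(2-t)^2},\ & t\le1,\\[8pt]
\dfrac14-\dfrac1{4t^2}, & t\ge1.
\end{cases}
\]
In particular $n=1$, $E=0$ and $a_1=\sigma=3/16$. The flux $\tg$ decreases to
$0$ on $(0,1)$ and then increases, so it is not monotone when $T>1$. The average
$H(t)/t$ has negative derivative on $(0,4/3)$ and positive derivative on
$(4/3,+\infty)$. Its minimum is $7/64$. Consequently
\begin{equation}\label{eq:shortT}
h<m=M<3/16\quad\text{and}\quad H(t)>mt\ \text{ on }(0,T),
\qquad\text{if }T<4/3.
\end{equation}

\begin{example}[No optimal control is piecewise constant]
Let $b=1/4$ and $1<T<4/3$. Then $a_-=a_+=3/16$, and (C3) holds
by~\eqref{eq:shortT}. So optimal controls exist, and they all satisfy
$\gamma(0^+)=3/16$. Since $\Gamma(t)\le H(t)<3t/16$ for $0<t\le T$, none of them
is constant on an interval $(0,\delta)$. Thus none is a step function, and (II)
fails.
\end{example}

\begin{example}[No optimal control exists]\label{ex:nonex}
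Let $b=1/4$ and $T>4/3$. Then
\begin{equation}\label{eq:nonex}
\frac{H(4/3)}{4/3}<\min\Big\{a_-,\ \frac{H(T)}T\Big\}.
\end{equation}
Hence $m<a_-$ and $m<M$. None of (C1)--(C3) holds, and~\eqref{eq:minmax} has no
solution.

Here $m=7/64$. The convex envelope of $H$ equals $mt$ up to time $4/3$ and $H$
afterwards, so $M=h$ and $V=h-1/32$. The minimizing controls of
Lemma~\ref{le:upper} stay near $3/16$ for a shorter and shorter time, and then
take values near $m$ and $M$. Their $\Lone$ limit starts from $m$. It pays the
initial jump twice, once on each arc, and its cost is $V+5/64$.

By~\eqref{eq:G}, a perturbation of $\ub$ changes $H$ by at most its $\Lone$
norm. So~\eqref{eq:nonex}, and with it non-existence, persists under all
perturbations that are small in $\Lone$ and have small one-sided limits at
$x=0$. In particular it occurs for smooth data.
\end{example}

\begin{example}[No tangential shock]
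Let $b=0$ and $1<T<4/3$. Now $a_-=0$ and $a_+=3/16$, so (C2) holds and the only
optimal control is $\gamma\equiv m$. Let $k_2<1/2<k_1$ be the roots of $f(k)=m$.
On $I_2$ the solution is the centred rarefaction from $k_2$ to $0$, which
contains no shock.

On $I_1$ we use the mirror image of formula~\eqref{eq:LH}. In the sector
$f'(k_1)t\le x\le0$ we have $Q(t,x)=mt-k_1x$, and $P-Q$ is Lipschitz in $x$,
uniformly in $t$. By~\eqref{eq:shortT} there is $\delta>0$ with
\[
P(t,0)-Q(t,0)=H(t)-mt\ge\delta\,t(T-t).
\]
Hence $u_1\equiv k_1$ in the region $-\delta't(T-t)<x<0$, for some $\delta'>0$.
No shock is tangent to the junction, and (III) fails.
\end{example}

\begin{example}[Monotone data and different fluxes]
Take $b=1/4$ and replace the value $1/2$ in~\eqref{eq:datum} by $0$, so that
$\ub$ is non-decreasing. Let $f_1=f$ and $f_2=\lambda f$ with $3/4<\lambda<1$,
and let $T\le1$. On $[0,T]$ the function $G_1$ is unchanged, $G_2(t)=ct$ with
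$c=\lambda/4>3/16$, and again $H=G_1$. So $\tg$ is strictly decreasing, while
$\sigma=3/16>3\lambda/16=a_-$. By Theorem~\ref{th:entropy}, $\tg$ is not
optimal. Thus \cite[Theorem~2.3]{accg25} does not carry over to different
fluxes. For small $T$ condition (C2) holds, and the only optimal control is
$\gamma_M\equiv M$, the flux of a connection with level $M<c$.
\end{example}

\section{Solution of the min-max problem}\label{sec:proof}

By Proposition~\ref{pr:max}, we have to minimize~\eqref{eq:Fred} over the
set~\eqref{eq:Umax}. We begin with some properties of the slopes~\eqref{eq:mM}.
Since $H'\le c$ and $H'(0^+)=\sigma$, the definitions give
\begin{equation}\label{eq:basic}
m\le\sigma,\qquad h\le M,\qquad m\le\frac{H(T)}T\le M\le c,\qquad
H(t)\ge\max\{mt,\Lambda(t)\}\ \text{ on }[0,T],
\end{equation}
where $\Lambda(t)\doteq H(T)-M(T-t)$.

\begin{lemma}\label{le:slopes}
\begin{enumerate}[label=\upshape(\roman*)]
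\item Either $m=H(T)/T=M$, or $m<H(T)/T<M$. The first case occurs exactly when
$H(t)\ge tH(T)/T$ on $[0,T]$.
\item If $m<M$, there is $\tau\in(0,T)$ such that
\[
m=\inf_{0<t\le\tau}\frac{H(t)}t,\qquad
M=\sup_{\tau\le t<T}\frac{H(T)-H(t)}{T-t}.
\]
This infimum is attained if $m<\sigma$, and this supremum is attained if $h<M$.
\item $m=c$ if and only if $H(T)=cT$. If $M=c$, then $h=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each of the equalities $m=H(T)/T$ and $M=H(T)/T$ is equivalent to
$H(t)\ge tH(T)/T$ on $[0,T]$.

(ii) By (i), the lines $mt$ and $\Lambda(t)$ cross at a point $\tau\in(0,T)$. On
$(\tau,T]$ we have $H(t)\ge\Lambda(t)>mt$. So the minimum of $H(t)/t$ on
$[\tau,T]$ either exceeds $m$ or is attained at $\tau$. This gives the formula
for $m$. The one for $M$ follows in the same way from $H>\Lambda$ on $[0,\tau)$.
The two quotients are continuous and tend to $\sigma$ as $t\to0$ and to $h$ as
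$t\to T$, respectively. This gives the attainment.

(iii) Since $H'\le c$, an equality $H(T)-H(t)=c(T-t)$ with $t<T$ forces $H'=c$
on $(t,T)$. With $t=0$ and~\eqref{eq:basic}, this gives the first claim. If
$h<M=c$, the supremum in~\eqref{eq:mM} is attained at some $t<T$, and then
$h=c$, a contradiction.
\end{proof}

The sum of the distances to three real numbers is minimal exactly at their
median. Thus
\begin{equation}\label{eq:median}
\varphi(z)+|z-p|\ge\Delta(p),\qquad
\text{with equality if and only if }z=\med\{a_1,a_2,p\}.
\end{equation}
Note also that $p\mapsto\Delta(p)-p$ is strictly decreasing on $(-\infty,a_+]$
and constant on $[a_+,+\infty)$.

\subsection{The value of the problem}

\begin{lemma}\label{le:lower}
Every $\gamma\in\Um$ satisfies $\F(\gamma)\ge V$. Equality holds if and only if
$\gamma$ satisfies~\eqref{eq:opt}.
\end{lemma}

\begin{proof}
We prove the inequality and the necessity of~\eqref{eq:opt} in two cases, and
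then its sufficiency.

\smallskip\noindent\textbf{1. The case $m<M$.}
With $\tau$ as in Lemma~\ref{le:slopes}, set
\[
p\doteq\essinf_{(0,\tau)}\gamma,\qquad q\doteq\esssup_{(\tau,T)}\gamma.
\]
For $t\le\tau$ we have $pt\le\Gamma(t)\le H(t)$, so $p\le m$. For $t\ge\tau$ we
have $q(T-t)\ge\Gamma(T)-\Gamma(t)\ge H(T)-H(t)$, so $q\ge M$. Moreover
$\alpha\ge p$, $\beta\le q$ and
\begin{equation}\label{eq:tv1}
\tv\gamma\ge(\alpha-p)+(q-p)+(q-\beta).
\end{equation}
From~\eqref{eq:Fred}, \eqref{eq:median} and $\beta\ge h$ we obtain
\begin{align*}
\F(\gamma)-E&\ge\big[\varphi(\alpha)+|\alpha-p|\big]-p+2q-h+(n-1)(\beta-h)\\
&\ge\Delta(p)-p+2q-h\ \ge\ \Delta(m)-m+2M-h\ =\ V-E.
\end{align*}

Suppose that $\F(\gamma)=V$. Then~\eqref{eq:tv1} is an equality, and
\[
q=M,\qquad(n-1)(\beta-h)=0,\qquad\alpha=\med\{a_1,a_2,p\}.
\]
In addition, either $p=m$ or $a_+\le p<m$. In both alternatives $\alpha=\mu$.

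We claim that $\beta=q$. If $h=M$, this follows from $h\le\beta\le q=M$. If
$h<M$, Lemma~\ref{le:slopes}(ii) gives $t_2\in[\tau,T)$ with
$\int_{t_2}^T\gamma\ge H(T)-H(t_2)=M(T-t_2)$. Since $\gamma\le M$ on $(t_2,T)$,
we get $\gamma=M$ there, and the claim follows.

We also claim that $\alpha=p$. If $a_+\le p$, then $p\le\alpha=a_+\le p$. If
$p=m=\sigma$, then $p\le\alpha\le\sigma=p$. If $p=m<\sigma$,
Lemma~\ref{le:slopes}(ii) gives $t_1\in(0,\tau]$ with
$\Gamma(t_1)\le H(t_1)=mt_1$. Since $\gamma\ge m$ on $(0,t_1)$, we get
$\gamma=m$ there, and again $\alpha=p$.

The equality in~\eqref{eq:tv1} now reads $\tv\gamma=\beta-\alpha$. So $\gamma$
is non-decreasing and~\eqref{eq:opt} holds.

\smallskip\noindent\textbf{2. The case $m=M$.}
The mean value of $\gamma$ is $m$, so $m$ lies between the essential infimum and
supremum of $\gamma$. Hence
\begin{equation}\label{eq:tv2}
\tv\gamma\ge|\alpha-m|+|m-\beta|,
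\end{equation}
and
\begin{align*}
\F(\gamma)-E&\ge\big[\varphi(\alpha)+|\alpha-m|\big]
+\big[|m-\beta|+\beta\big]-h+(n-1)(\beta-h)\\
&\ge\Delta(m)+m-h\ =\ V-E.
\end{align*}
If $\F(\gamma)=V$, then $\alpha=\mu$, $\beta\le m$, $(n-1)(\beta-h)=0$,
and~\eqref{eq:tv2} is an equality. Suppose that $\alpha<m$. Then
\[
2m-\alpha-\beta=\tv\gamma\ge2\esssup\gamma-\alpha-\beta.
\]
So $\gamma\le m$, and since its mean value is $m$ we get $\gamma\equiv m$, a
contradiction. Hence $\alpha\ge m$ and $\tv\gamma=\alpha-\beta$. So $\gamma$ is
non-increasing and~\eqref{eq:opt} holds.

\smallskip\noindent\textbf{3. Sufficiency.}
Let $\gamma\in\Um$ satisfy~\eqref{eq:opt}. Then
\[
\F(\gamma)-E=\varphi(\mu)+|\mu-\beta|+\beta-h.
\]
If $\gamma$ is non-decreasing, then $\mu t\le\Gamma(t)\le H(t)$ and
$\beta(T-t)\ge H(T)-H(t)$ for all $t$. Thus $\mu\le m$ and $\beta=M$. If
$\gamma$ is non-increasing, then $H(t)\ge\Gamma(t)\ge tH(T)/T$. Thus $m=M$ is
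the mean value of $\gamma$, and $\beta\le m\le\mu$. In both cases
$|\mu-\beta|+\beta=|\mu-m|+2M-m$, and~\eqref{eq:median} gives $\F(\gamma)=V$.
\end{proof}

\begin{lemma}\label{le:upper}
If $m<c$, there are step functions $\gamma^\varepsilon\in\Um$ with at most three
jumps such that $\F(\gamma^\varepsilon)\to V$ as $\varepsilon\to0^+$.
\end{lemma}

\begin{proof}
If $M<c$, let $0<\varepsilon<c-M$ and $\varepsilon'\doteq\varepsilon$. If $M=c$,
let $\varepsilon>0$ and $\varepsilon'\doteq0$; in this case $h=M$ by
Lemma~\ref{le:slopes}(iii). For $\eta>0$ define
\begin{align*}
\Lambda_0(t)&\doteq\min\big\{(\mu-\varepsilon)t,\ (m-\varepsilon)t+\eta\big\},\\
\Lambda_T(t)&\doteq H(T)+\min\big\{-(h+\varepsilon')(T-t),\
\eta-(M+\varepsilon')(T-t)\big\}.
\end{align*}
We have $\mu\le\max\{a_-,m\}\le\sigma$. So there is $\delta>0$ with
$(\mu-\varepsilon)t\le H(t)$ on $[0,\delta]$. If $\eta\le\varepsilon\delta$,
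then $(m-\varepsilon)t+\eta\le mt\le H(t)$ on $[\delta,T]$. Hence
$\Lambda_0\le H$ for small $\eta$. The same argument at $T$ gives
$\Lambda_T\le H$ for small $\eta$ if $\varepsilon'>0$. If $\varepsilon'=0$, then
$\Lambda_T=\Lambda\le H$.

Thus $\max\{\Lambda_0,\Lambda_T\}$ lies below $H$, agrees with $H$ at $0$ and
$T$, and has slopes at most $c$. By~\eqref{eq:Umax}, its derivative
$\gamma^\varepsilon$ belongs to $\Um$.

Let $\eta\to0$ with $\varepsilon$ fixed. The corners of $\Lambda_0$ and
$\Lambda_T$, when present, tend to $0$ and to $T$ respectively. The two
functions tend to lines through $(0,0)$ and $(T,H(T))$, whose slopes satisfy
\[
\min\{\mu,m\}-\varepsilon<H(T)/T<M+\varepsilon'.
\]
Here we used $H(T)<cT$ in the case $M=c$. These lines cross transversally inside
$(0,T)$. So, for small $\eta$, the control $\gamma^\varepsilon$ takes
successively the values
\[
\mu-\varepsilon,\qquad m-\varepsilon\ \ (\text{only if }\mu>m),\qquad
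M+\varepsilon',\qquad h+\varepsilon'\ \ (\text{only if }h<M).
\]
Fix such an $\eta$ for each $\varepsilon$. By~\eqref{eq:Fred}
and~\eqref{eq:median},
\[
\lim_{\varepsilon\to0^+}\F(\gamma^\varepsilon)
=\varphi(\mu)+|\mu-m|+(M-m)+(M-h)+E=V.\qedhere
\]
\end{proof}

\subsection{Existence of optimal controls}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $m=c$, then $H(t)=ct$ on $[0,T]$, and~\eqref{eq:Umax} gives $\Um=\{c\}$. Let
$m<c$. Statements (a) and (b) follow from Lemmas~\ref{le:lower}
and~\ref{le:upper}. It remains to prove (c).

\smallskip\noindent\textbf{1. The conditions are necessary.}
Let $\gamma$ be optimal, hence monotone. Suppose first that it is
non-decreasing. By Step~3 of Lemma~\ref{le:lower}, $\mu\le m$ and $\beta=M$.
Therefore $a_-\le m$ and $(n-1)(M-h)=0$. If $m<M$, this is (C1). If $m=M$, then
$\gamma\le m$ has mean value $m$, so $\gamma\equiv m$. Then $\mu=m$, and (C2)
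holds.

Suppose now that $\gamma$ is non-increasing and non-constant. Then $\Gamma$ is
concave and not affine, so $H(t)\ge\Gamma(t)>tH(T)/T$ on $(0,T)$. Hence $m=M$
and $h\le\beta<m<\alpha=\mu$. The inequality $m<\mu$ means $m<a_-$, so (C3)
holds.

As the three conditions are mutually exclusive, this also proves the stated form
of the optimal controls under each of them.

\smallskip\noindent\textbf{2. Conditions (C1) and (C2) are sufficient.}
Under (C1) we have $\mu\le m<H(T)/T<M\le c$. By~\eqref{eq:basic}, the function
$\max\{\mu t,\Lambda(t)\}$ lies below $H$, and it agrees with $H$ at $0$ and
$T$. Its derivative equals $\mu$ and then $M$, so it belongs to $\Um$ and
satisfies~\eqref{eq:opt}. Under (C2) we have $\mu=m=M$, and the same is true of
$\gamma\equiv m$.

\smallskip\noindent\textbf{3. Condition (C3) is sufficient.}
For $0<t<T$ define
\[
g_0(t)\doteq\min\Big\{a_-,\ \essinf_{(0,t)}H'\Big\},\qquad
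g_T(t)\doteq\esssup_{(t,T)}H'.
\]
Both functions are non-increasing, and $g_0\le H'\le g_T$ a.e. Since
$\sigma\ge a_-$, we have $g_0(0^+)=a_->m$. Also $g_T(T^-)=h<m$. Choose
$\delta\in(0,T/2)$ with $g_0>m$ on $(0,\delta]$ and $g_T<m$ on $[T-\delta,T)$.
Since $H(T)=mT$, the functions
\[
\psi_0(t)\doteq\int_0^t(g_0-m)\,ds,\qquad
\psi_T(t)\doteq\int_t^T(m-g_T)\,ds
\]
are both at most $H(t)-mt$. Choose $\eta>0$ smaller than $\psi_0(\delta)$, than
$\psi_T(T-\delta)$, and than the minimum of $H(t)-mt$ on $[\delta,T-\delta]$,
which is positive by (C3). Set
\[
\Gamma(t)\doteq mt+\begin{cases}
\min\{\psi_0(t),\eta\},\quad & 0\le t\le\delta,\\
\eta, & \delta\le t\le T-\delta,\\
\min\{\psi_T(t),\eta\}, & T-\delta\le t\le T.
\end{cases}
\]
Then $\Gamma\le H$, with equality at $0$ and $T$. Its derivative $\gamma$ equals
successively $g_0>m$, then $m$, then $g_T<m$. So $\gamma$ is non-increasing,
with $\gamma(0^+)=a_-=\mu\le c$ and $\gamma(T^-)=h$. It belongs to $\Um$ and
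satisfies~\eqref{eq:opt}.
\end{proof}

\begin{remark}
Non-existence is caused only by the endpoint terms in~\eqref{eq:F}. The total
variation alone always attains its minimum over $\Um$, and this minimum is
$M-m$. The lower bound is trivial if $m=M$, and follows from~\eqref{eq:tv1}
otherwise. It is attained by the derivative of $\max\{mt,\Lambda(t)\}$.
\end{remark}

\subsection{The entropy solution and the interface connections}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
If $m=c$, then $\tg\equiv c$ is both optimal and non-decreasing. Let $m<c$. If
$\tg$ is monotone, it has bounded variation and belongs to $\Um$. Since
$\tg(0^+)=\sigma$ and $\tg(T^-)=h\le M$, Theorem~\ref{th:main}(b) shows that
$\tg$ is optimal if and only if it is monotone and $\sigma=\mu$.

If $\tg$ is non-decreasing, then $\sigma=m<c$. By~\eqref{eq:sigma} we get
$a_-\le m\le a_+$, so $\mu=m=\sigma$. If $\tg$ is non-increasing and
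non-constant, then $m<\sigma$. In this case $\sigma=a_-$ gives $\mu=a_-=\sigma$,
while $\sigma>a_-$ gives $\mu\le\max\{a_-,m\}<\sigma$. This proves the first
statement.

Finally let $f_1=f_2=f$. If $\ub(0^-)\le\ub(0^+)$, then $\sigma$ is the minimum
of $f$ on $[\ub(0^-),\ub(0^+)]$, which is $a_-$. Otherwise $\sigma$ is the
maximum of $f$ on $[\ub(0^+),\ub(0^-)]$, which exceeds $a_-$ by strict
concavity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conn}]
By Lemma~\ref{le:G}(ii), a function with slope at most $\ell\le c$ lies below
$G$ if and only if it lies below $H$. Hence
\begin{equation}\label{eq:GlH}
\Gamma_\ell(t)=\min_{0\le s\le t}\{H(s)+\ell(t-s)\}.
\end{equation}
In particular $\Gamma_\ell(T)=H(T)$ if and only if $\ell\ge M$.

(a) If $\gamma_\ell$ is optimal, then $\ell\ge M$, so $\Gamma_\ell\ge\Gamma_M$.
By Theorem~\ref{th:main}, $\gamma_\ell$ is non-decreasing with
$\gamma_\ell\le M$, so $\Gamma_\ell\le\Gamma_M$ by Lemma~\ref{le:G}(ii). Thus
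$\gamma_\ell=\gamma_M$.

By~\eqref{eq:GlH}, $\Gamma_M-\Lambda$ is the running minimum of $H-\Lambda\ge0$.
It is positive on $[0,t_*)$ and zero on $[t_*,T]$. If it is convex, then it is
strictly decreasing on $[0,t_*]$, so it equals $H-\Lambda$ there, and $H$ is
convex on $[0,t_*]$. Conversely, if $H$ is convex on $[0,t_*]$, then $H-\Lambda$
is non-increasing there. So $\Gamma_M-\Lambda$ equals $H-\Lambda$ on $[0,t_*]$
and is convex on $[0,T]$. Hence $\gamma_M$ is non-decreasing if and only if $H$
is convex on $[0,t_*]$.

It remains to show that a non-decreasing $\gamma_M$ is optimal. Under (C2) we
have $t_*=0$ and $\gamma_M\equiv m$. Under (C1), convexity and $\Gamma_M\le H$
give $\min\{\sigma,M\}=\gamma_M(0^+)\le m$. Since $m<M$ and $m\le\sigma$, this
forces $\sigma=m<c$. Then $\gamma_M(0^+)=m=\mu$ by~\eqref{eq:sigma}. Finally
$h\le\gamma_M(T^-)\le M$ and $(n-1)(M-h)=0$, so~\eqref{eq:opt} holds.

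(b) Under (C3) we have $\mu=a_-$, and necessity follows from
Theorem~\ref{th:main} and $\gamma_\ell(0^+)=\min\{\sigma,\ell\}$. Conversely,
let $\gamma_\ell$ be non-increasing with $\min\{\sigma,\ell\}=a_-$. Then
$\ell\ge a_->M$, so $\gamma_\ell\in\Um$. Its mean value is $M$, hence
$\gamma_\ell(T^-)\le M<\ell$. By Lemma~\ref{le:G}(ii), $\Gamma_\ell=G$ on a left
neighbourhood of $T$. Since $\Gamma_\ell\le H\le G$, we get
$\gamma_\ell(T^-)=h$, and~\eqref{eq:opt} holds.
\end{proof}

\appendix
\section{Solutions with prescribed boundary flux}\label{sec:app}

The two inequalities in the next theorem are the Lax--Hopf compatibility
conditions, compare~\cite{cb1,cb2}. We give a proof because we need solutions in
the sense of Definition~\ref{def:sol}, and their traces at every time, not only
at almost every time.

\begin{theorem}\label{th:half}
Assume~\eqref{eq:hyp}. Let $i\in\{1,2\}$ and $\gamma\in\Linf(0,T)$.
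\begin{enumerate}[label=\upshape(\alph*)]
\item There is at most one entropy solution on $I_i$ with
$f_i(u_i(t,0))=\gamma(t)$ for a.e.\ $t$. If there is one, then $\gamma\le c_i$
a.e.\ and $\Gamma\le G_i$ on $[0,T]$.
\item Suppose that $\gamma\le c_i$, that $\Gamma\le G_i$, and that $\gamma(t^-)$
exists for every $t\in(0,T]$. Then such a solution exists, and for every
$t\in(0,T]$
\begin{equation}\label{eq:trace}
f_i(u_i(t,0))=\begin{cases}
G_i'(t^+),\quad & \text{if }\Gamma(t)=G_i(t),\\
\gamma(t^-), & \text{if }\Gamma(t)<G_i(t).
\end{cases}
\end{equation}
In the first case $u_1(t,0)\le\theta_1$ if $i=1$, and $u_2(t,0)\ge\theta_2$ if
$i=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry we take $i=2$, and we write $u,f,R,\theta$ without the index. For
$t\in(0,T]$ and $x>0$ define
\begin{equation}\label{eq:LH}
\begin{gathered}
P(t,x)\doteq\min_{y\ge0}\Big\{N_0(y)+tR\Big(\frac{x-y}t\Big)\Big\},\qquad
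Q(t,x)\doteq\min_{0\le s<t}\Big\{\Gamma(s)+(t-s)R\Big(\frac x{t-s}\Big)\Big\},\\
N\doteq\min\{P,Q\}.
\end{gathered}
\end{equation}
The minima exist because $R$ is superlinear. We show that the solution is
$u=-\partial_xN$.

\smallskip\noindent\textbf{Step 1. The conditions are necessary.}
Let $u$ be an entropy solution with boundary flux $\gamma$. Clearly
$\gamma\le c_2$. There is a Lipschitz function $W$ on $[0,T]\times[0,+\infty)$
with $\partial_xW=-u$, $\partial_tW=f(u)$ and $W(0,\cdot)=N_0$. For a.e.\ $x$ we
have $W(t,x)-N_0(x)=\int_0^tf(u(s,x))\,ds$. Letting $x\to0$ gives
$W(t,0)=\Gamma(t)$.

For every $v\in\R$ we have $\partial_tW+v\,\partial_xW=f(u)-vu\le R(v)$ a.e.
Integrating along almost every line of slope $v$ and using continuity, we obtain
\begin{equation}\label{eq:sub}
W(t,x)\le W(s,y)+(t-s)R\Big(\frac{x-y}{t-s}\Big),
\qquad0\le s<t\le T,\quad x,y\ge0.
\end{equation}
With $s=0$ and $x=0$ this gives $\Gamma\le G_2$. It also gives $W\le N$.

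\smallskip\noindent\textbf{Step 2. Uniqueness.}
We use Dafermos' theorem on extremal backward characteristics of solutions that
satisfy the Lax condition, see~\cite[Section~11.1]{daf}. Given $t\in(0,T)$ and
$x>0$, let $w=u(t,x^-)$ and $\xi(r)=x-f'(w)(t-r)$. The theorem states that
$u(r,\xi(r)^\pm)=w$ for a.e.\ $r<t$, as long as the line stays in the open
quadrant. Let $(s,y)$, with $s=0$ or $y=0$, be the point where it reaches the
boundary. For a.e.\ $\varepsilon>0$,
\[
W(t,x+\varepsilon)-W(s,y+\varepsilon)
=\int_s^t\big[f(u)-f'(w)u\big](r,\xi(r)+\varepsilon)\,dr.
\]
As $\varepsilon\to0$, the right-hand side tends to $(t-s)R(f'(w))$.
So~\eqref{eq:sub} is an equality for this boundary point, and $W=N$. This
proves~(a).

\smallskip\noindent\textbf{Step 3. Construction of the solution.}
Let $\gamma$ be as in (b). We regard $N(t,x)$ as a single minimum over the
boundary points $(s,y)$ with $s<t$ and $sy=0$. To a minimizer we attach the
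state $w$ defined by $f'(w)=(x-y)/(t-s)$. By~\eqref{eq:R}, the function
$(t-s)R((x-y)/(t-s))$ has gradient $(f(w),-w)$ in $(t,x)$, and the opposite
gradient in $(s,y)$. Minimality therefore has the following consequences.
\begin{itemize}[leftmargin=22pt]
\item[(i)] If $y>0$, then $|w|\le\|\ub\|_\infty$.
\item[(ii)] If $(s,y)=(0,0)$, then $\ub(0^+)\le w<\theta$.
\item[(iii)] If $s>0$, then $w<\theta$, and $f(w)$ lies between the essential
infimum and supremum of $\gamma$ on every neighbourhood of $s$.
\end{itemize}
In particular the states $w$ are uniformly bounded.

By superlinearity of $R$, near any given $(t,x)$ the minimum can be restricted
to a compact set of boundary points on which $t-s$ is bounded away from $0$. By
(S), $N$ is locally semiconcave, its one-sided $x$-derivatives are of the form
$-w$, and $(\partial_tN,\partial_xN)=(f(w),-w)$ a.e. Hence $N$ is Lipschitz and
$u\doteq-\partial_xN$ is a bounded weak solution. Semiconcavity gives
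$u(t,\cdot)\in\BV_{loc}$, the Lax condition, and continuity of
$t\mapsto u(t,\cdot)$ in $\Lone_{loc}$ for $t>0$.

The speeds $f'(w)$ are bounded. So, for $x\ge\delta>0$ and $t$ small, $N$
coincides with the Hopf--Lax solution on the whole line with datum $N_0$ and
flux $f$. There $u$ is the entropy solution of the Cauchy problem
(see~\cite[Section~11.4]{daf}), and it attains the datum $\ub$ in $\Lone_{loc}$.

Finally we check that $N(t,0^+)=\Gamma(t)$. On one hand
$N(t,x)\le\Gamma(t-x)+xR(1)$ for $x<t$. On the other hand
$P(t,0^+)=G_2(t)\ge\Gamma(t)$, while $R(v)\ge c_2-v\theta$ and $\gamma\le c_2$
give $Q(t,x)\ge\Gamma(t)-\theta x$.

\smallskip\noindent\textbf{Step 4. The trace when $\Gamma(t)=G_2(t)$.}
Let $y\ge0$ be a minimizer for $G_2(t)$, and let $x>0$ and $0\le s<t$. Since
$R'$ is increasing,
\begin{align*}
P(t,x)&\le G_2(t)+\int_0^xR'\Big(\frac{z-y}t\Big)dz
\ \le\ \Gamma(t)+\int_0^xR'\Big(\frac z{t-s}\Big)dz\\
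&=\Gamma(t)-c_2(t-s)+(t-s)R\Big(\frac x{t-s}\Big)
\ \le\ \Gamma(s)+(t-s)R\Big(\frac x{t-s}\Big).
\end{align*}
Hence $N(t,\cdot)=P(t,\cdot)$ on $(0,+\infty)$. The formula for $P(t,\cdot)$
defines a locally semiconcave function on all of $\R$. By (S), the trace
$u(t,0)$ exists and equals the largest of the states $w=(f')^{-1}(-y/t)$, as $y$
ranges over the minimizers for $G_2(t)$. All these states lie in
$[\theta,+\infty)$, where $f$ is decreasing. So $u(t,0)\ge\theta$, and
$f(u(t,0))$ is the smallest of the values $f(w)$. By (S) again, this value is
$G_2'(t^+)$.

\smallskip\noindent\textbf{Step 5. The trace when $\Gamma(t)<G_2(t)$.}
For small $x>0$ we have $N(t,x)<P(t,x)$, so all minimizers are of type (iii).
Let $x_j\to0^+$, and let $w_j<\theta$ be either one-sided value of $u(t,\cdot)$
at $x_j$, attached to a minimizer $(s_j,0)$. Passing to a subsequence, we may
assume that $s_j\to s_*\le t$.

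If $s_*=t$, then $f(w_j)\to\gamma(t^-)$ by (iii). If $s_*<t$, then
$f'(w_j)=x_j/(t-s_j)\to0$, so $f(w_j)\to c_2$. Passing to the limit in
$N(t,x_j)$ gives $\Gamma(t)=\Gamma(s_*)+c_2(t-s_*)$. Hence $\gamma=c_2$ on
$(s_*,t)$, and again $f(w_j)\to\gamma(t^-)$.

Since $f$ has a continuous inverse on $(-\infty,\theta]$, the limit of $w_j$
does not depend on the sequence. So $u(t,0)$ exists and
$f(u(t,0))=\gamma(t^-)$.

\smallskip\noindent\textbf{Step 6. Conclusion.}
Steps 3--5 show that $u$ is an entropy solution and that~\eqref{eq:trace} holds.
We have $G_2'=\gamma$ a.e.\ on $\{\Gamma=G_2\}$, and $\gamma(t^-)=\gamma(t)$ for
a.e.\ $t$. Therefore $f(u(t,0))=\gamma(t)$ for a.e.\ $t$, which completes the
proof of (b).
\end{proof}

\end{document}
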